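# Beyond Realizable H-Consistency: A Sharp log n / log log n Law for One-vs-All Learning with Piecewise Linear Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

One-vs-all surrogates can fail to learn linearly separable multiclass data when they are minimized over linear scoring functions. Zhang and Agarwal (2020) repaired this by minimizing them over a class $\mathcal F_{\rm spwlin}$ of piecewise linear scoring functions. Their guarantee assumes realizability, and their training problem is not convex. We determine what the repair costs on general distributions.

For $n$ classes, let $L_n=\ln n/\ln\ln n$. Every minimizer of the one-vs-all hinge risk over $\mathcal F_{\rm spwlin}$ has 0-1 error at most $(1+o(1))L_n$ times the best Crammer–Singer risk of a linear model. An example in dimension $3n$ shows that this is optimal, including the leading constant. For fixed $n$, the training problem can be approximated in polynomial time within a factor $(2+o(1))L_n$, by solving the Crammer–Singer linear program and perturbing the biases. When the dimension is part of the input, a factor $(2-\epsilon)L_n$ is NP-hard for every $\epsilon>0$ and all large $n$. The one-vs-all logistic surrogate behaves differently: rounding multinomial logistic regression loses at most a factor 8 for every $n$, and a factor $2-\epsilon$ is NP-hard for large $n$.

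## 1 Introduction and Background

A surrogate loss that is Bayes consistent over all scoring functions may perform poorly over a restricted class. Long and Servedio (2013) showed this for one-vs-all (OvA) learning with linear scores on linearly separable data. They also showed that the loss of Crammer and Singer (2001), which is not Bayes consistent, succeeds there.

Zhang and Agarwal (2020) located the difficulty in the scoring class. They replaced each linear score by its lead over the best competing score. The resulting class $\mathcal F_{\rm spwlin}$ has the same parameters and induces the same classifiers as the linear class. Over it, the OvA hinge and logistic surrogates are consistent for distributions realizable by linear classifiers.

We ask two questions about this construction. How does its guarantee degrade when the distribution is not realizable? And how well can its non-convex objective be minimized? The table gives our answers, in the worst case over distributions and dimensions, as $n\to\infty$.

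| | OvA hinge | OvA logistic |
|---|---|---|
| Convex benchmark (linear scores) | Crammer–Singer risk | multinomial logistic risk |
| 0-1 error of a minimizer, divided by the benchmark | $(1\pm o(1))L_n$ | at most $4/\ln2$ |
| Approximation factor obtained by rounding | $(2+o(1))L_n$ | $8$ |
| Factor that is NP-hard to obtain | $(2-o(1))L_n$ | $2-o(1)$ |

The factor $L_n$ arises from near-ties. Over $\mathcal F_{\rm spwlin}$, the hinge surrogate charges for every label whose score is close to the top. Biases can break such ties, but doing so on typical subsets of labels of every size requires them to spread over a range of about $L_n$. The linear scores must then be scaled up by that factor to preserve their margins. We construct data on which the other ways of breaking ties either cause misclassifications or are NP-hard to find.

**Related work.** The closest result is Theorem 2 of Zhang and Agarwal (2020). On realizable distributions, it bounds the 0-1 error by $1/\ln2$ times the excess OvA logistic risk over $\mathcal F_{\rm spwlin}$. Corollary 3 below contains it as a special case. Awasthi et al. (2022) give general multiclass $\mathcal H$-consistency bounds in terms of minimizability gaps. We know of no earlier approximation or hardness result for risk minimization over $\mathcal F_{\rm spwlin}$, and no earlier comparison of its optimum with a convex benchmark outside the realizable case.

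Our upper bounds use two known devices. The first is random exponential or geometric shifts (Linial and Saks, 1993), which leave few values near the maximum (Miller et al., 2015; Elkin and Neiman, 2017, Lemma 1). The second is the Gumbel-max identity (see Hazan and Jaakkola, 2012). Using heavily weighted examples as constraints is also standard. For instance, Goel et al. (2021) do so to prove inapproximability of ReLU training under the square loss.

**Organization.** Section 2 gives definitions, Section 3 the upper bounds, and Section 4 the lower bounds. Proofs are in the appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. The unit vectors of $\mathbb R^n$ are $\mathbf e_k$, and $\mathbf 1_A=\sum_{k\in A}\mathbf e_k$. We use the seminorm $\|\mathbf s\|=\max_k s_k-\min_k s_k$, and write $|\cdot|_1$ for the $\ell_1$ norm.

## 2 Formal Definitions: Scoring Classes and Surrogates

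Let $D$ be a distribution on $\mathbb R^d\times[n]$, with $n\ge3$. Let $\mathcal F_{\rm lin}$ consist of the maps $\mathbf x\mapsto W\mathbf x+\mathbf b\in\mathbb R^n$, with no constraint on $W$ or $\mathbf b$. Define

$$T_y(\mathbf s)=s_y-\max_{k\ne y}s_k,\qquad \mathcal F_{\rm spwlin}=\{T\circ\mathbf s:\mathbf s\in\mathcal F_{\rm lin}\}.$$

The vectors $\mathbf s$ and $T(\mathbf s)$ have the same maximizing coordinates. Predictions may break ties arbitrarily.

An OvA surrogate has the form $\psi(y,\mathbf f)=\phi(f_y)+\sum_{k\ne y}\phi(-f_k)$. The hinge version uses $\phi(t)=(1-t)_+$ and the logistic version uses $\phi(t)=\ln(1+e^{-t})$. We write $\ell_{\rm hinge}(y,\mathbf s)$ and $\ell_{\rm log}(y,\mathbf s)$ for their values at $\mathbf f=T(\mathbf s)$. The two convex benchmarks are

$$\psi_{\rm CS}(y,\mathbf s)=(1-T_y(\mathbf s))_+,\qquad \psi_{\rm ML}(y,\mathbf s)=\ln\sum_k e^{s_k}-s_y .$$

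All four losses are unchanged when a constant is added to $\mathbf s$. We write $\mathrm{er}_D[\mathbf f]$ for a risk, with a superscript naming the loss, and $\mathrm{er}_D[\mathcal F]$ for its infimum over $\mathcal F$.

Given $\mathbf s$, fix a maximizing label $j$ and put

$$g_k=s_j-s_k,\qquad m=\min_{k\ne j}g_k,\qquad N(\mathbf s)=\sum_{k\ne j}(1-g_k)_+ .$$

Thus $N$ measures the near-ties at the top.

**Lemma 1.** *For all $y$ and $\mathbf s$,*

$$\ell_{\rm hinge}(y,\mathbf s)=\begin{cases}(1-m)_++N(\mathbf s)&y=j,\\ 2+g_y+m+\sum_{k\ne j,y}(1-g_k)_+&y\ne j,\end{cases}$$

$$\ell_{\rm log}(y,\mathbf s)=\mathbf 1(y\ne j)(g_y+m)+\sum_k\ln\big(1+e^{-|T_k(\mathbf s)|}\big).$$

*Consequently,*

$$\max(\psi_{\rm CS},N)\le\ell_{\rm hinge}\le2\psi_{\rm CS}+N\cdot\mathbf 1(\psi_{\rm CS}>0),\qquad \psi_{\rm ML}\le\ell_{\rm log}.$$

## 3 Random Biases Extend the Consistency Guarantee to All Distributions

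Each benchmark is a lower bound on the corresponding OvA objective. A data-independent change of parameters gives a converse.

**Theorem 2 (Rounding).**

1. *There are a number $\alpha_n=(2+o(1))L_n$, a scale $\lambda_n$, and a finitely supported random vector $\mathbf B$, depending only on $n$, such that for all $y,\mathbf s$,*
$$\mathbf E\,\ell_{\rm hinge}(y,\lambda_n\mathbf s+\mathbf B)\le\alpha_n\,\psi_{\rm CS}(y,\mathbf s).$$
2. *If $\boldsymbol\Gamma$ has independent standard Gumbel coordinates, then for all $y,\mathbf s$,*
$$\mathbf E\,\ell_{\rm log}(y,2(\mathbf s+\boldsymbol\Gamma))\le8\,\psi_{\rm ML}(y,\mathbf s).$$

On a finite sample, minimizing the Crammer–Singer risk is a linear program. For fixed $n$, we can solve it and try every value of $\mathbf B$. By Lemma 1, this is a deterministic polynomial-time $\alpha_n$-approximation for the OvA hinge problem. Likewise, an additive $\zeta$-approximation to multinomial logistic regression gives expected OvA logistic risk at most $8$ times the optimum, plus $8\zeta$.

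**Corollary 3 (Error bounds without realizability).** *For every $D$ and every $\mathbf f\in\mathcal F_{\rm spwlin}$,*

$$\mathrm{er}^{0\text{-}1}_D[\operatorname{argmax}\circ\mathbf f]\le\tfrac12\Big(\mathrm{er}^{\rm OvA,hinge}_D[\mathbf f]-\mathrm{er}^{\rm OvA,hinge}_D[\mathcal F_{\rm spwlin}]\Big)+\tfrac{\alpha_n}2\,\mathrm{er}^{\rm CS}_D[\mathcal F_{\rm lin}],$$

$$\mathrm{er}^{0\text{-}1}_D[\operatorname{argmax}\circ\mathbf f]\le\tfrac1{2\ln2}\Big(\mathrm{er}^{\rm OvA,log}_D[\mathbf f]-\mathrm{er}^{\rm OvA,log}_D[\mathcal F_{\rm spwlin}]\Big)+\tfrac4{\ln2}\,\mathrm{er}^{\rm ML}_D[\mathcal F_{\rm lin}].$$

Suppose some linear score vector ranks the true label strictly first almost surely. Scaling it up shows, by dominated convergence, that both benchmark terms vanish. This recovers the realizable guarantee.

## 4 The Hinge Bounds Are Optimal, Statistically and Computationally

Our first lower bound concerns exact minimizers and needs no complexity assumption.

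**Theorem 4 (Error of exact minimizers).** *For every $\epsilon>0$, all sufficiently large $n$, and every $\zeta>0$, there is a finitely supported distribution $D$ on $\mathbb R^{3n}\times[n]$ with $0<\mathrm{er}^{\rm CS}_D[\mathcal F_{\rm lin}]\le\zeta$ and the following property. The OvA hinge risk attains its infimum over $\mathcal F_{\rm spwlin}$, and every minimizer $\mathbf f$ satisfies*

$$\mathrm{er}^{0\text{-}1}_D[\operatorname{argmax}\circ\mathbf f]\ge(1-\epsilon)L_n\,\mathrm{er}^{\rm CS}_D[\mathcal F_{\rm lin}].$$

So the coefficient $\alpha_n/2$ in Corollary 3 is asymptotically optimal. This remains true arbitrarily close to realizability, and with any function of the excess risk that vanishes at zero in place of the first term. In comparison, a minimizer of the convex Crammer–Singer risk always has error at most $\mathrm{er}^{\rm CS}_D[\mathcal F_{\rm lin}]$.

For the computational result, the input is a finite sample with rational coordinates, and $d$ is part of the input. The task is to approximate the infimum of the empirical OvA risk over $\mathcal F_{\rm spwlin}$.

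**Theorem 5 (Hardness of training).** *Let $\epsilon>0$.*

1. *For every sufficiently large fixed $n$, the hinge problem is NP-hard to approximate within $(2-\epsilon)L_n$.*
2. *For every sufficiently large fixed $n$, the logistic problem is NP-hard to approximate within $2-\epsilon$.*
3. *There is an absolute constant $c>1$ such that, for every fixed $n\ge3$, both problems are NP-hard to approximate within $c$.*

With two classes, both objectives are convex, so hardness begins exactly at three classes. Unless P = NP, the approximation threshold for the hinge problem is $(2+o(1))L_n$, and the rounding in Theorem 2 attains it.

## 5 Conclusion

The OvA hinge and logistic surrogates have the same consistency guarantee over $\mathcal F_{\rm spwlin}$ on realizable data, but they separate on general data. Relative to its convex benchmark, the logistic surrogate loses a constant factor. The hinge surrogate loses a factor of order $\ln n/\ln\ln n$, both in error and in approximability, with sharp leading constants. The lower bounds are worst-case statements about this scoring class with unconstrained parameters. We have not closed the gap between 2 and 8 for the logistic problem.

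# Appendix

## A Proof of Lemma 1

*Proof.* We have $T_j(\mathbf s)=m$, and $T_k(\mathbf s)=-g_k$ for $k\ne j$. Substituting these values, and using $\ln(1+e^t)=t_++\ln(1+e^{-|t|})$, gives the two formulas.

If $y=j$, then $\psi_{\rm CS}=(1-m)_+$, and $N=0$ whenever this is zero. If $y\ne j$, then $\psi_{\rm CS}=1+g_y$ and $m\le g_y$. The hinge inequalities follow in both cases. Finally,

$$\psi_{\rm ML}=g_y+\ln\Big(1+\sum_{k\ne j}e^{-g_k}\Big)\le g_y+\sum_{k\ne j}\ln(1+e^{-g_k})\le\ell_{\rm log}.\qquad\square$$

## B Proof of Theorem 2

*Proof.* **Part 1.** Put

$$K=1+\Big\lceil\frac{\ln n}{(\ln\ln n)^3}\Big\rceil,\quad J=\Big\lceil\frac{\ln n}{\ln K}\Big\rceil,\quad c=\lceil\sqrt{JK}\rceil,\quad\lambda_n=J+1+c.$$

Then $J=(1+o(1))L_n$, $K=o(c)$ and $c=o(J)$. Let the $B_k$ be independent on $\{0,\dots,J\}$, with $\mathbf P(B_k\ge i)=K^{-i}$ for $0\le i\le J$. Write $\mathbf u=\lambda_n\mathbf s+\mathbf B$.

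For every real $t$,

$$\mathbf P(B_k>t-1)\le K\,\mathbf P(B_k>t)+K^{-J}.$$

To see this, let $i$ be the least nonnegative integer above $t-1$. The left side is $\mathbf P(B_k\ge i)$. It equals $K\,\mathbf P(B_k\ge i+1)$ if $i<J$, and is at most $K^{-J}$ otherwise.

Condition on the other biases, apply this inequality, and sum over $k$. At most one label has $T_k(\mathbf u)>0$, so

$$\mathbf E\,\#\{k:T_k(\mathbf u)>-1\}\le K+nK^{-J}\le K+1.$$

This count includes the chosen maximizer and every label contributing to $N(\mathbf u)$. Hence $\mathbf E\,N(\mathbf u)\le K$.

Since $T_y(\mathbf u)\ge\lambda_nT_y(\mathbf s)-J$, we also have

$$\psi_{\rm CS}(y,\mathbf u)\le\big(\lambda_n\psi_{\rm CS}(y,\mathbf s)-c\big)_+.$$

If $\psi_{\rm CS}(y,\mathbf s)\le c/\lambda_n$, Lemma 1 gives $\ell_{\rm hinge}(y,\mathbf u)=0$. Otherwise it gives

$$\mathbf E\,\ell_{\rm hinge}(y,\mathbf u)\le2\lambda_n\psi_{\rm CS}(y,\mathbf s)+K\le\lambda_n(2+K/c)\,\psi_{\rm CS}(y,\mathbf s).$$

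Take $\alpha_n=\lambda_n(2+K/c)$.

**Part 2.** Let $p_k=e^{s_k}/\sum_ie^{s_i}$ and $\mathbf u=2(\mathbf s+\boldsymbol\Gamma)$. The Gumbel-max identities say that $\max_k(s_k+\Gamma_k)-\ln\sum_ke^{s_k}$ is standard Gumbel, and that label $k$ attains the maximum with probability $p_k$.

By the first identity, the gap $g_y$ of $\mathbf u$ has mean $2\psi_{\rm ML}(y,\mathbf s)$. The first term in the formula for $\ell_{\rm log}(y,\mathbf u)$ is at most $2g_y$, so its mean is at most $4\psi_{\rm ML}(y,\mathbf s)$.

Let $Z_k=-T_k(\mathbf s+\boldsymbol\Gamma)$. The second identity, with $s_k+t$ in place of $s_k$, gives $\mathbf P(Z_k\le t)=p_ke^t/(1-p_k+p_ke^t)$. So $Z_k$ has density

$$\frac{p_k(1-p_k)e^t}{(1-p_k+p_ke^t)^2}\le p_k(1-p_k)e^{|t|}.$$

The remaining terms of $\ell_{\rm log}$ therefore have total mean at most

$$\sum_k\mathbf E\,e^{-2|Z_k|}\le2\sum_kp_k(1-p_k)\le2(1-p_y^2)\le4(1-p_y)\le4\psi_{\rm ML}(y,\mathbf s).\qquad\square$$

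## C Proof of Corollary 3

*Proof.* Apply Theorem 2 to any $\mathbf s\in\mathcal F_{\rm lin}$ and integrate over $D$. The perturbed scores remain in $\mathcal F_{\rm lin}$, so

$$\mathrm{er}_D^{\rm OvA,hinge}[\mathcal F_{\rm spwlin}]\le\alpha_n\,\mathrm{er}^{\rm CS}_D[\mathcal F_{\rm lin}],\qquad \mathrm{er}_D^{\rm OvA,log}[\mathcal F_{\rm spwlin}]\le8\,\mathrm{er}^{\rm ML}_D[\mathcal F_{\rm lin}].$$

If the predicted label is $j\ne y$, then $f_j\ge0\ge f_y$, and the OvA loss is at least $2\phi(0)$. Thus the 0-1 error is at most the OvA risk divided by $2\phi(0)$. Add and subtract the optimal OvA risk. $\square$

## D Two Lemmas for the Lower Bounds

The first lemma uses training examples to force the weights into a prescribed form.

Let $\theta=(\theta_0,\dots,\theta_p)$ be real variables, and write $\lambda=\theta_0$. Take $d=n(p+1)$, with basis vectors $\mathbf x_{t,k}$ for $0\le t\le p$ and $k\in[n]$. Define $W_\theta\mathbf x_{t,k}=\theta_t\mathbf e_k$.

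For every linear map $\mathbf v:\mathbb R^{p+1}\to\mathbb R^n$, there is a unique instance $\mathbf x$ with $W_\theta\mathbf x=\mathbf v(\theta)$ for all $\theta$. We denote it by $\langle\mathbf v(\theta)\rangle$ and call $\mathbf v(\theta)$ its *intended score*.

**Lemma 6 (Control examples).** *Let $S$ be a finite set of instances, let $\rho_1,\dots,\rho_r$ be linear forms in $\theta$, and let $0<\delta\le1/2$. There is a finite set of labeled "control examples" with these properties.*

*(a) If $\theta\ge0$, $\lambda=1$ and all $\rho_i(\theta)\ge0$, then $T_y(W_\theta\mathbf x)\ge1$ on every control example $(\mathbf x,y)$.*

*(b) Suppose $T_y(W\mathbf x+\mathbf b)\ge1-\xi$ on every control example. Then there is $\theta\ge0$ such that $\tau:=\lambda-1+\xi\ge0$ and*

$$\|\mathbf b\|\le(1+\delta)\tau,\qquad\rho_i(\theta)\ge-\delta\tau\ \ \forall i,\qquad\|W\mathbf x-W_\theta\mathbf x\|\le\delta\tau\ \ \forall\mathbf x\in S.$$

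*In particular, $\|W\mathbf x+\mathbf b-W_\theta\mathbf x\|\le2\tau$ on $S$. For rational inputs, the control examples can be constructed in polynomial time.*

*Proof.* Let $Q$ be one plus the largest $\ell_1$ norm among the elements of $S$ and the coefficient vectors of the $\rho_i$. Put $M=4(n+2)Q/\delta$. The control examples are $(\mathbf x_{0,y}+M\mathbf v,\,y)$ for the following pairs $(\mathbf v,y)$:

1. $(\mathbf 0,y)$, for all $y$;
2. $(-\mathbf x_{t,k},y)$, for all $t,k$ and $y\ne k$;
3. $(\sum_k\mathbf x_{t,k},y)$, for all $t,y$;
4. $(\langle\rho_i(\theta)\mathbf e_1\rangle,1)$, for all $i$.

Under the assumptions of (a), $y$ is a maximizing label of $W_\theta\mathbf v$ in every pair. Adding $W_\theta\mathbf x_{0,y}=\mathbf e_y$ gives margin at least one.

For (b), let $z_{y,k}$ be coordinate $y$ minus coordinate $k$ of $W\mathbf x_{0,y}+\mathbf b$, for $k\ne y$. Pairs of type 1 give $z_{y,k}\ge1-\xi$. Put

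$$\sigma=\max_{y\ne k}z_{y,k}-(1-\xi)\ge0,\qquad\nu=\sigma/M.$$

The margin assumption implies, for every listed pair and every $k$,

$$(W\mathbf v)_k-(W\mathbf v)_y\le\nu.$$

By type 2, every coordinate of $W\mathbf x_{t,k}$ other than the $k$th is within $\nu$ of the smallest coordinate. Let $\theta_{t,k}\ge0$ be the $k$th coordinate minus the smallest. Then $\|W\mathbf x_{t,k}-\theta_{t,k}\mathbf e_k\|\le\nu$. Type 3 now gives $\|\sum_k\theta_{t,k}\mathbf e_k\|\le(n+1)\nu$.

Set $\theta_t=\theta_{t,1}$ and $\kappa=(n+2)\nu$. We obtain

$$\|W\mathbf x-W_\theta\mathbf x\|\le\kappa|\mathbf x|_1\quad\text{for all }\mathbf x.$$

Together with type 4, this gives $\rho_i(\theta)\ge-Q\kappa$.

It remains to bound $\kappa$. Each $z_{y,k}$ is within $\kappa$ of $\lambda+b_y-b_k$. Choosing distinct labels with $b_y$ smallest and $b_k$ largest gives $\|\mathbf b\|\le\tau+\kappa$. Therefore

$$\sigma\le\tau+\|\mathbf b\|+\kappa\le2\tau+2\kappa.$$

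Since $\kappa=\delta\sigma/(4Q)\le\sigma/4$, we get $\sigma\le4\tau$. Thus $\tau\ge0$ and $Q\kappa\le\delta\tau$, which proves all the bounds. $\square$

The second lemma shows that biases of small range cannot break enough ties. Fix $0<\epsilon<1/10$. Call $A\subseteq[n]$ *crowded* for $\mathbf b$ if at least $(\ln n)/8$ labels $k\in A$ satisfy $b_k\ge\max_{i\in A}b_i-(1-\epsilon)$.

**Lemma 7 (Crowded sets).** *Let $q=q(n)$ be positive integers with $\ln q=o(\ln n)$. For all large $n$, there is a distribution $P$, with rational probabilities, on subsets of $[n]$ of size at least $q$, such that*

$$\|\mathbf b\|\le(1-3\epsilon)L_n\quad\Longrightarrow\quad P(A\text{ is crowded for }\mathbf b)\ge\epsilon/2.$$

*Proof.* Put $K=\lceil\ln n\rceil$ and $J=\lfloor\ln(n/q)/\ln K\rfloor$. For large $n$, $J\ge(1-\epsilon)L_n$. Draw $i$ uniformly from $\{0,\dots,J-1\}$. Then include each label in $A$ independently with probability $1/(4K^i)$.

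Sort the biases as $b_{(1)}\ge\dots\ge b_{(n)}$. The nonnegative drops $b_{(K^i)}-b_{(K^{i+1})}$ have average at most $\|\mathbf b\|/J\le1-2\epsilon$. By Markov's inequality, the drop is at most $1-\epsilon$ with probability at least $\epsilon$. Fix such an $i$, and consider three bad events.

- $A$ contains one of the top $K^i$ labels. This has probability at most $1/4$.
- $A$ contains fewer than $K/8$ of the top $K^{i+1}$ labels. This count has mean $K/4$, so Chebyshev's inequality bounds the probability by $16/K$.
- $|A|<q$. The mean of $|A|$ is at least $qK/4$, so this also has probability at most $16/K$.

For large $n$, with probability at least $1/2$ none of these occurs. Then $A$ is crowded and has size at least $q$. Let $P$ be the law of $A$ conditioned on $|A|\ge q$. $\square$

**How the lemmas combine.** Suppose Lemma 6(b) applies with $\xi\le1/2$, so that $\lambda\ge\tau+1/2$. Let $\mathbf x\in S$ have intended score $3\lambda\mathbf 1_A+\mathbf u$. Assume that $\mathbf u$ is supported on $A$, has at most one negative coordinate, and satisfies $\max_k(u_k)_++\delta\tau\le\epsilon/2$. If $A$ is crowded for $\mathbf b$, then for every label $y$,

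$$\ell_{\rm hinge}(y,W\mathbf x+\mathbf b)\ge\frac\epsilon2\Big(\frac{\ln n}8-2\Big).\tag{1}$$

Indeed, up to an additive constant, the actual score is $3\lambda\mathbf 1_A+\mathbf u+\mathbf b+\mathbf r$ with $\mathbf r\in[0,\delta\tau]^n$. Since $\|\mathbf b\|\le3\lambda$, its maximum is at most $3\lambda+\max_Ab+\epsilon/2$. All but at most one of the labels $k\in A$ have score at least $3\lambda+b_k$. So at least $(\ln n)/8-2$ labels other than $j$ have $g_k\le1-\epsilon/2$. Now use $\ell_{\rm hinge}\ge N$.

In the remaining proofs we use weighted examples, and *cost* means the weighted sum of losses. Normalizing the weights gives a distribution and preserves ratios.

## E Proof of Theorem 4

*Proof.* Fix $0<\epsilon<1/10$. We prove the bound with $1-5\epsilon$, which suffices. Throughout, $n$ is large in terms of $\epsilon$. Put

$$G=\lceil10/\epsilon\rceil,\qquad\mu=(1-4\epsilon)(G-2)L_n,\qquad\delta=\eta=(\ln n)^{-2},$$

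$$V=2G+6+2\mu(1+\eta).$$

Note that $G>100$ and $V=O(L_n)$.

Use variables $(\lambda,\theta_1,\theta_2)$, so that $d=3n$, and write $z=\theta_1-\theta_2$. Take $P$ from Lemma 7 with $q=20$. For each $A$ in its support, choose distinct $a_A,y_A\in A$. The examples are as follows.

| Type | Instance | Label | Weight |
|---|---|---|---|
| Scale | $\langle G\lambda\mathbf e_1\rangle$ | $2$ | $1$ |
| Crowd, for each $A$ | $\langle3\lambda\mathbf 1_A+z\mathbf e_{a_A}\rangle$ | $y_A$ | $P(A)$ |
| Pair, for $y=1,2$ | $\langle3\lambda\mathbf 1_{\{1,2\}}-\eta z\mathbf e_y\rangle$ | $y$ | $\mu/2$ |

Add the control examples of Lemma 6 for these instances, with no forms $\rho_i$. Give each of them weight $w\ge2V$.

A positive $z$ breaks the ties in the crowd examples but hurts the pair examples. We show that every OvA minimizer accepts this trade.

**Part 1: Two reference solutions.** Take $\mathbf b=\mathbf 0$ and $\theta=(1,0,1/\eta)$. The Crammer–Singer costs of the three types are $G+1$, $1$ and $0$, and the control examples cost nothing. So the optimal Crammer–Singer cost is at most $G+2$.

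Next take $\mathbf b=\mathbf 0$ and $\theta=(1,1,0)$. The OvA hinge costs are $2+2G$, $4$ and $2\mu(1+\eta)$, and again the control examples cost nothing. The total is $V$.

**Part 2: Every solution of cost at most $V$ has $z>0$.** Let $(W,\mathbf b)$ have OvA hinge cost at most $V$. Let $\xi$ be its largest Crammer–Singer loss on a control example. Then $\xi\le V/w\le1/2$. Take $\theta$ and $\tau$ from Lemma 6(b), so that $\lambda\ge\tau+1/2$.

On the scale example, label 1 leads every other label by at least $G\lambda-2\tau>0$. This example therefore costs at least $2+2G\lambda-4\tau$. The control examples cost at least $w\xi\ge2G\xi$. Together they cost at least

$$2+2G+2(G-2)\tau.\tag{2}$$

Comparing with $V$ gives $\tau\le(1-4\epsilon)(1+\eta)L_n+1$. Hence $\|\mathbf b\|\le(1-3\epsilon)L_n$ and $\delta\tau\le\epsilon/2$.

If $z\le0$, then Lemma 7 and (1) show that the crowd examples cost at least

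$$\frac{\epsilon^2}4\Big(\frac{\ln n}8-2\Big)>V,$$

because $L_n=o(\ln n)$. So $z>0$.

**Part 3: Every such solution has $z=1$ and $\tau=0$.** Each crowd example has loss at least $z-2\tau$. Thus $z\le V+2\tau$, and $\eta z\le1$.

On either pair example, the intended scores of labels 1 and 2 are at least $3\lambda-1>2\tau$. These are therefore the top two labels of the actual score $\mathbf s$. If $y$ is the true label and $y'$ is the other one, Lemma 1 gives a loss of at least $2(1-s_y+s_{y'})$. When the two losses are added, the biases cancel. Since $\mu\delta\le1$, the pair examples cost at least

$$2\mu(1+\eta z-\delta\tau)\ge2\mu(1+\eta z)-2\tau.$$

Let $C$ be the cost of the crowd examples. Adding (2), we find

$$\text{cost}\ge V+2(G-3)\tau+(C-4)+2\mu\eta(z-1).\tag{3}$$

For large $n$, $2\mu\eta\le1/2$. Since $z>0$ and the cost is at most $V$, (3) gives $2(G-3)\tau+C\le4.5$. In particular, $\tau\le1/40$.

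If $z\le1/2$, then on every crowd example all labels in $A$ have gap at most $z+2\tau\le0.55$. This gives $C\ge19\cdot0.45>4.5$, a contradiction.

So $z>1/2>2\tau$, and $a_A$ is the top label on each crowd example. Both $g_{y_A}$ and $m$ are at least $z-2\tau$. At least three further labels have gap at most $z+2\tau$. Lemma 1 gives

$$C\ge2+2(z-2\tau)+3(1-z-2\tau)_+\ge4+|1-z|-10\tau.$$

Substituting into (3),

$$\text{cost}\ge V+(2G-16)\tau+\tfrac12|1-z|.$$

Hence the cost equals $V$, with $\tau=0$ and $z=1$.

**Part 4: The error.** By Parts 1 and 3, the minimum cost is $V$ and is attained. Every minimizer has $\tau=0$, so its scores on the pair examples equal the intended scores up to constants. As $z=1$, it misclassifies both of them. The ratio of its 0-1 cost to the optimal Crammer–Singer cost is therefore at least

$$\frac\mu{G+2}\ge(1-5\epsilon)L_n.$$

After normalization, the optimal Crammer–Singer risk is at most $(G+2)/w$, which is at most $\zeta$ for large $w$. It is positive by Corollary 3, since the minimizers make errors. $\square$

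## F Proof of Theorem 5

We use two published results.

**Label Cover** (Arora et al., 1998; Raz, 1998). An instance is a bipartite graph $(U,U',E)$ with a map $\pi_\omega:[q]\to[q]$ for each edge $\omega=(i,i')$. An assignment of symbols in $[q]$ to the vertices satisfies $\omega$ if $\pi_\omega$ sends the symbol of $i$ to that of $i'$. There is an absolute constant $c_*$ such that, for every fixed $\gamma\in(0,1/2]$ and some $q\le\gamma^{-c_*}$, the following cases are NP-hard to distinguish. In the YES case, some assignment satisfies all edges. In the NO case, every assignment satisfies at most a fraction $\gamma$ of them.

**Max-Cut** (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). There are absolute constants $0<c_0<c_1\le1$ for which it is NP-hard to distinguish graphs whose largest cut contains at least a fraction $c_1$ of the edges from those where it contains at most a fraction $c_0$.

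*Proof.* **Preliminaries.** Each reduction has linear maps $\mathbf u_\omega(\theta)$, indexed by a finite set $E$ and supported on the labels $1,\dots,n-2$. Put $h_\omega=\max_{k\in[n]}u_\omega(\theta)_k\ge0$, and let $\bar h$ be the average of the $h_\omega$. For an integer $G>2$, the *peak examples* are

$$\big(\langle G(\lambda\mathbf e_n+\mathbf u_\omega(\theta))\rangle,\ n-1\big),\qquad\text{each of weight }1/|E|.$$

Suppose Lemma 6(b) applies with $\xi\le1/2$. On a peak example,

$$g_{n-1}\ge G\lambda-2\tau>0,\qquad m\ge s_n-\max_{k\ne n}s_k\ge G(\lambda-h_\omega)-2\tau.$$

By Lemma 1 and $\tau\le\lambda$, the peak examples cost, under either loss, at least

$$\operatorname{avg}_\omega(g_{n-1}+m)\ge G(2\lambda-\bar h)-4\lambda.\tag{4}$$

To encode Label Cover when $q\le n-2$, use $\lambda$ and a variable $\theta_{i,a}$ for each vertex $i$ and symbol $a$. The linear forms are

$$\theta_{i',\pi_\omega(a)}-\theta_{i,a}\quad(\omega=(i,i')\in E,\ a\in[q]),\qquad\lambda-\sum_a\theta_{i',a}\quad(i'\in U').$$

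Set $\mathbf u_\omega=\sum_a\theta_{i,a}\mathbf e_a$ for $\omega=(i,i')$, and take $\delta=\gamma$.

In the YES case, take $\lambda=1$ and the indicators of a satisfying assignment. All forms are nonnegative and every $h_\omega$ equals 1.

In the NO case, suppose $\theta\ge0$, $\lambda>0$, and all forms are at least $-\delta\lambda$. Assign to each $i\in U$ a symbol maximizing $\theta_{i,a}$. Assign to each $i'\in U'$ a random symbol, choosing $a$ with probability at least $\theta_{i',a}/((1+\delta)\lambda)$. The second family of forms makes this possible. By the first family, $\omega$ is satisfied with probability at least $(h_\omega-\delta\lambda)/((1+\delta)\lambda)$. Hence

$$\bar h\le(\gamma(1+\delta)+\delta)\lambda\le3\gamma\lambda.\tag{5}$$

**Part 1.** Fix $0<\epsilon<1/10$ and a large $n$. Take $\gamma=1/\lceil\ln n\rceil$, so that $q=(\ln n)^{O(1)}\le n-2$. Put

$$G=\lceil10/\epsilon\rceil,\qquad V=(2G-5)(1-4\epsilon)L_n.$$

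Take $P$ from Lemma 7, and let $A[a]$ be the $a$th smallest element of $A$. The sample contains three kinds of examples:

- the peak examples;
- for each $\omega=(i,i')$ and each $A$, the instance $\langle3\lambda\mathbf 1_A+\sum_{a\le q}\theta_{i,a}\mathbf e_{A[a]}\rangle$, with label $A[1]$ and weight $P(A)/|E|$;
- the control examples for these instances and the Label Cover forms, each with weight $\lceil2V\rceil$.

In the YES case, use $W_\theta$ with zero bias. Each peak example has a two-way tie at the top and loss $G+3$. Each example of the second kind has loss $0$ or $4$. The total cost is at most $G+7$.

In the NO case, suppose some $(W,\mathbf b)$ has cost at most $V$. Then Lemma 6(b) applies with $\xi\le1/2$. By (4) and (5), the cost is at least

$$(2G-3\gamma G-4)\lambda\ge(2G-5)\lambda.$$

Thus $\lambda\le(1-4\epsilon)L_n$, and $\|\mathbf b\|\le(1+\delta)\lambda\le(1-3\epsilon)L_n$.

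By (5), at least half the edges have $h_\omega\le6\gamma\lambda$. For these edges,

$$h_\omega+\delta\tau\le7\gamma L_n\le\epsilon/2.$$

Lemma 7 and (1) now give a cost of at least $(\epsilon^2/8)((\ln n)/8-2)>V$, a contradiction.

The ratio between the two cases is at least

$$V/(G+7)\ge(2-10\epsilon)L_n.$$

For fixed $n$, the distribution $P$ is a fixed finite object. The weights have polynomial size and a common denominator of polynomial size. Repeating examples therefore gives an unweighted sample in polynomial time. Rescaling $\epsilon$ proves Part 1.

**Parts 2 and 3.** Consider any encoding with the following properties, for constants $0\le a_0<a_1\le1$.

- In the YES case, some $\theta$ as in Lemma 6(a) has all $h_\omega\le1$ and $\bar h\ge a_1$.
- In the NO case, every $\theta\ge0$ with $\lambda>0$ and all forms at least $-\delta\lambda$ has $\bar h\le a_0\lambda$.

We claim that for each fixed $\beta\in(0,1/2]$ and either loss, such an encoding gives a gap of

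$$\frac{(1-\beta)(2-a_0-\beta)}{2-a_1+\beta}.\tag{6}$$

Take $G=\lceil(n+4)/\beta\rceil$. Use only the peak examples and their control examples. Let $R$ be the number of control examples, and give each of them weight $w$.

- For the hinge loss, take $w=\lceil2G/\beta\rceil$ and $\Lambda=1$.
- For the logistic loss, take $w=(nRG)^r$ and $\Lambda=\ln(nRw)$. A sufficiently large integer $r$, depending only on $\beta$, ensures $2\Lambda G/w\le1/2$ and $\ln(4\Lambda nRG)\le\beta\Lambda$.

Both choices of $w$ have polynomial size.

In the YES case, use $\Lambda W_\theta$ with zero bias. The control examples cost zero under the hinge loss, and at most $wRne^{-\Lambda}=1$ under the logistic loss. By Lemma 1, a peak example has loss at most $\Lambda G(2-h_\omega)+n$. The total cost is at most $\Lambda G(2-a_1+\beta)$.

In the NO case, it suffices to consider $(W,\mathbf b)$ of cost at most $2\Lambda G$. We show that each control margin $t=T_y(W\mathbf x+\mathbf b)$ is at least $(1-\beta)\Lambda$. For the hinge loss, this follows from $w(1-t)_+\le2G$. For the logistic loss, we have $\ln(1+e^{-t})\le2\Lambda G/w\le1/2$. Thus $e^{-t}\le4\Lambda G/w$, and

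$$t\ge\Lambda-\ln(4\Lambda nRG)\ge(1-\beta)\Lambda.$$

Apply Lemma 6(b) to $(W,\mathbf b)/\Lambda$ with $\xi=\beta$. It gives $\lambda\ge1-\beta$. The quantity $g_{n-1}+m$ scales linearly with the scores, so (4) bounds the cost below by

$$\Lambda G\lambda(2-a_0-4/G)\ge\Lambda G(1-\beta)(2-a_0-\beta).$$

This proves (6).

For Part 2, use Label Cover with a small constant $\gamma$ and any $n\ge q+2$. By (5), we may take $a_1=1$ and $a_0=3\gamma$. The gap (6) tends to 2 as $\beta,\gamma\to0$.

For Part 3, use Max-Cut. Take a variable $\theta_i$ and a form $\lambda-\theta_i$ for each vertex. Let $E$ contain both orientations of each edge, and set $\mathbf u_{(i,i')}=(\theta_i-\theta_{i'})\mathbf e_1$. This requires only $n\ge3$. Then $\bar h$ is half the average of $|\theta_i-\theta_{i'}|$ over the edges.

In the YES case, the indicator of a largest cut gives $a_1=c_1/2$. In the NO case, all $\theta_i$ lie in $[0,(1+\delta)\lambda]$. Cutting at a uniformly random threshold in this interval shows that we may take $a_0=(1+\delta)c_0/2$. For small absolute constants $\delta$ and $\beta$, the gap (6) is a constant greater than one that does not depend on $n$. $\square$
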